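# Stochastic Optimization with Network Distribution Dynamics at the Centralized Rate via Random Spanning Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with coupled dynamics, one agent's decision shifts the state distributions of agents many hops away. The D-NAD algorithm of Cai, He, Muehlebach, and Dörfler approximates this effect within one neighborhood. Its stationarity bound $\mathcal O(1/\sqrt T+\mathcal B^{(1)}+\mathcal B^{(2)})$ contains two terms that do not decay with the horizon $T$. We remove both, under the same assumptions and with fewer scalars exchanged per step. Our algorithm relays derivatives along random spanning forests that the agents build locally. With $N_{\rm mb}$ samples per step, it attains the rate $\mathcal O(1/\sqrt{N_{\rm mb}T})$, and the leading term does not deteriorate as the coupling strength $\alpha$ approaches one. We also prove the lower bound $\Omega\big(1/\sqrt{N_{\rm mb}T}+1/((1-\alpha)T)\big)$, valid even for centralized algorithms. If the forests are drawn in advance, our algorithm matches it up to logarithmic factors in the second term.

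## I. Introduction

Deployed decisions often change the distribution on which they are evaluated [3]. When the change unfolds through a dynamical system, a gradient method must anticipate the steady-state response while sampling only transient states [2].

Networks add a communication problem. The response at one agent depends on derivatives held by distant agents, and these derivatives differ from sample to sample. If $\alpha\in(0,1)$ is the weight of the network coupling, influence persists for about $1/(1-\alpha)$ hops. Ignoring it biases the gradient, while following it hop by hop consumes bandwidth that could have served other samples. We show that both costs can be avoided.

### A. Related Work

He et al. [2] obtained an $\mathcal O(1/\sqrt T)$ stationarity rate for a centralized decision-maker facing contractive distribution dynamics. The closest work to ours is that of Cai et al. [1], who introduced the network model studied here. Their Theorem 3 bounds the average squared gradient of D-NAD by
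$$\mathcal O\big(1/\sqrt T+\mathcal B^{(1)}+\mathcal B^{(2)}\big).\tag{1}$$
Here $\mathcal B^{(1)}$ comes from truncating a Neumann series and $\mathcal B^{(2)}$ from restricting the Jacobian to a neighborhood. With the step size in [1, (A.21)], the first term is at least of order $1/((1-\alpha)\sqrt T)$, whatever the mini-batch size. Related distributed methods address model-free feedback optimization [4] and implicit differentiation of optimization problems [5].

In bilevel optimization, randomized Neumann series [6] and multilevel Monte Carlo [7], [8] control truncation bias, and recent work sharpens centralized oracle complexities [9], [10]. Relaying a Neumann series between neighbors is a natural way to remove the floor in (1). However, it spends order $1/(1-\alpha)$ exchanges per sample, which at fixed bandwidth puts a factor $(1-\alpha)^{-1/2}$ in the leading term of the resulting bound.

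Our main tool is classical. The roots of a random spanning forest represent a resolvent [12], [13], and Wilson's cycle popping samples such a forest [11]; see [16] for popping in parallel. Copying the root's value across its tree was used for graph smoothing by Pilavcı et al. [14] and for opinion optimization by Sun and Zhang [15]. We use this estimator to save bandwidth, extend it to sample-dependent nonlinear dynamics, and amortize the cost of building forests by a control variate. Our lower bound adapts the hidden-chain method of [18], [19]. For unstructured stochastic optimization, its $T^{-1/2}$ term is due to Arjevani et al. [19].

### B. Contributions

- We propose a forest-relayed NAD (F-NAD) algorithm. Each agent sends at most $N_{\rm mb}n_x$ scalars to its neighbors per step, against $N_{\rm mb}(n_x^2+n_x)$ in D-NAD, where $n_x$ is the local state dimension. It needs neither the global topology nor shared randomness.
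- We replace (1) by a bound without an error floor. Its leading term decreases as $1/\sqrt{N_{\rm mb}T}$ and contains no factor involving $\alpha$ or the topology.
- We prove a lower bound showing that this term is optimal. When forests can be drawn in advance, our bounds determine the minimax rate jointly in $T$, $N_{\rm mb}$, and $\alpha$, up to logarithmic factors in the transient term.

Section II states the problem. Section III presents the algorithm and its guarantees, Section IV studies worst-case instances, and Section V concludes. The proofs are in the appendix.

## II. Preliminaries and Problem Formulation

There are $N$ agents. Agent $i$ has a decision $u_i\in\mathbb R^{n_u}$, a state $x_i\in\mathbb R^{n_x}$, and a continuously differentiable objective $\Phi_i(u_i,x_i)$. Symbols without an agent index are stacked, and $\Phi:=\sum_i\Phi_i$. We call each of the $n_xN$ state coordinates a *site*. Norms are Euclidean or spectral, and $\lesssim$ hides absolute constants only.

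### A. Network Distribution Dynamics

As in [1], the state follows
$$x_{k+1}=\alpha Ax_k+(1-\alpha)f(x_k,u_k,d),\tag{2}$$
where $f_i$ depends only on $(x_i,u_i,d_i)$, the pair $(x_0,d)$ is random, and $d$ is constant in time. Distinct agents $i,j$ are neighbors if the block $A_{ij}$ is nonzero. Agent $i$ knows the $i$-th block column of $A$.

Each time step consists of one transition of (2), up to $N_{\rm mb}$ samples, and one exchange between neighbors. A sample $\xi=(x_k,d)$ is a fresh independent copy of $(x_0,d)$ propagated under the deployed decisions. Each agent observes its own blocks of
$$C=\nabla_xf,\qquad B=\nabla_uf,\qquad p=\nabla_u\Phi,\qquad q=\nabla_x\Phi$$
at $(x_k,u_k,d)$. The matrices $B$ and $C$ are block diagonal.

The exchange has $N_{\rm mb}$ *channels*. On each channel, every site may broadcast one scalar to the neighbors of its agent. Our messages are single vector entries or site labels, so no information is packed into the digits of a real number.

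### B. Problem Formulation

Our assumptions are those of [1].

**Assumption 1.** The network is undirected, and $A$ is nonnegative and doubly stochastic. The map $f$ is continuously differentiable and Lipschitz in $x$, $u$, and $d$, with constants $\lambda\in(0,1)$, $L_f^u$, and $L_f^d$. Its Jacobians $\nabla_xf$ and $\nabla_uf$ are Lipschitz in $(x,d)$ with constants $M_f^x$ and $M_f^u$.

The matrix $A$ need not be symmetric. Since $\|A\|\le1$, the dynamics contract with factor $1-(1-\alpha)(1-\lambda)$. They have a unique, continuously differentiable steady state $h_A(u,d)$, which is Lipschitz in $u$ with constant $L_h:=L_f^u/(1-\lambda)$. As in [1], we take $D_0:=\mathbb E\|x_0-h_A(0,d)\|$ to be finite. The objective is
$$\widetilde\Phi(u):=\mathbb E_d\big[\Phi(u,h_A(u,d))\big].$$

**Assumption 2.** The function $\widetilde\Phi$ is well defined, $L$-smooth, and bounded below. The maps $\Phi$, $\nabla_u\Phi$, and $\nabla_x\Phi$ are Lipschitz in $x$ with constants $L_\Phi^x$, $M_\Phi^u$, and $M_\Phi^x$.

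**Assumption 3.** The map $u\mapsto\Phi(u,h_A(u,d))$ has a Lipschitz constant that is integrable in $d$.

Assumption 3 justifies differentiating under the expectation, and its constant enters none of our bounds. Fix $\Delta>0$ with $\Delta\ge\widetilde\Phi(0)-\inf\widetilde\Phi$. We measure performance by the quantity bounded in (1),
$$\mathcal E_T:=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla\widetilde\Phi(u_k)\|^2 .$$
Steps spent waiting or communicating count toward $T$. We use the constants
$$\tau:=\Big\lceil\frac1{1-\alpha}\Big\rceil,\qquad \kappa:=\Big\lceil\frac1{1-\lambda}\Big\rceil,\qquad G:=\frac{L_f^uL_\Phi^x}{1-\lambda},$$
$$L_C:=M_\Phi^u+\frac{L_f^uM_\Phi^x+L_\Phi^xM_f^u}{1-\lambda}+\frac{L_f^uL_\Phi^xM_f^x}{(1-\lambda)^2}.$$
Note that $\tau,\kappa\ge2$.

## III. Forest-Relayed Network-Aware Decision-Response (F-NAD) Gradient Algorithm

We first separate the network from the local dynamics. Define
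$$P:=(1-\alpha)(I-\alpha A^\top)^{-1},\qquad P_R:=(1-\alpha)\sum_{j=0}^R(\alpha A^\top)^j .$$
The matrix $P$ is doubly stochastic. The centralized sample gradient of [1], [2] can be written as
$$g(x,u,d)=p+B^\top(P^{-1}-C^\top)^{-1}q=p+\sum_{r\ge0}B^\top(PC^\top)^rPq.\tag{3}$$
Implicit differentiation gives $\nabla\widetilde\Phi(u)=\mathbb E_d[g(h_A(u,d),u,d)]$. The inverse in (3) has norm at most $1/(1-\lambda)$. Hence $\|g-p\|\le G$, and by the resolvent identity $g$ is $L_C$-Lipschitz in $x$.

The series in (3) converges at rate $\lambda$, regardless of $\alpha$. All long-range effects are in $P$, which is the same for every sample. The agents can compute $P_Rz$ on one channel by $R$ iterations of
$$y\leftarrow(1-\alpha)z+\alpha A^\top y,\tag{4}$$
starting from $y=(1-\alpha)z$. This requires $R$ of order $\tau$ or more, so we use (4) only rarely.

### A. F-NAD Algorithm

*Building a forest.* Each site $a$ privately draws a stack of independent cards. A card reads "root" with probability $1-\alpha$, and it is an arrow to site $a'$ with probability $\alpha A_{a'a}$. The top card determines the parent of $a$. To *pop* a cycle of top cards, possibly a self-loop, is to discard all its cards.

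Let $R$ be a power of two. The sites run detectors $j=0,\dots,\log_2R$ for $4R$ rounds, where each round takes one step per detector. Detector $j$ works in consecutive windows of $2^j$ rounds:

1. At the start of a window, each site records its top card and writes its own distinct label in a register.
2. In each round, it broadcasts the register and replaces the content by that of its recorded parent. A recorded root replaces it by a blank.
3. At the end of the window, a site whose own label has returned discards the recorded card, if that card is still on top.

Windows that end together are processed one at a time, before new windows begin.

After $4R$ rounds, set $\Pi_{aa'}=1$ if the top cards lead from $a$ to a root $a'$ in at most $R$ moves, and $\Pi_{aa'}=0$ otherwise. To compute $\Pi z$, each root sends its entry of $z$ down its tree, and sites not reached within $R$ steps output zero. This takes at most **one broadcast per site**, however deep the trees are.

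*Reusing forests.* A forest is cheap to use but expensive to build. We therefore reuse each forest for many samples and cancel its systematic error by calibration.

Fix an integer $m\ge1$ and let $m_r:=\lfloor m\lambda^{r/2}\rfloor$. For independent forests $\Pi_{l,r}$ with $l\ge1$, define
$$Y_r^l(\xi):=B^\top\Pi_{l,r}C^\top\Pi_{l,r-1}\cdots C^\top\Pi_{l,0}\,q,\qquad Y_r^0(\xi):=B^\top(P_RC^\top)^rP_R\,q,$$
with the derivatives evaluated at $\xi$. Given samples $\xi_{s,l}$ with $1\le s\le m$ and $0\le l\le m$, we estimate the mean of the $r$-th term of the series in (3) by
$$\widehat a_r:=\frac1{m_r}\sum_{s=1}^{m_r}\Big(Y_r^0(\xi_{s,0})+\frac1{m_r}\sum_{l=1}^{m_r}\big[Y_r^l(\xi_{s,l})-Y_r^l(\xi_{s,0})\big]\Big).\tag{5}$$
The calibration sample $\xi_{s,0}$ passes through every forest and also through (4). At steady state, each square bracket has mean zero for every realization of the forests. As we show below, (5) obeys the variance bound of an average of $m_r^2$ samples, up to a constant and a small truncation term. Yet it needs only $m_r$ new forests and $m_r$ runs of (4).

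> **Algorithm 1: F-NAD**
>
> **Inputs:** integers $m,R,\omega$, step size $\eta$, and $u^0=0$.
>
> For each epoch $t=0,1,\dots$, hold the decision at $u^t$ and do the following.
>
> 1. Wait $\kappa\tau\omega$ steps.
> 2. Draw $n:=\kappa m^2$ samples and store their local derivatives. Let $\bar p$ be their average of $p$. Label $m(m+1)$ of them as $\xi_{s,l}$.
> 3. For $r=0,1,\dots$ while $m_r\ge1$:
>    - Build the forests $\Pi_{1,r},\dots,\Pi_{m_r,r}$.
>    - Extend the partial products needed in (5) by one factor. This takes $2m_r$ relays through each new forest and $m_r$ runs of (4).
> 4. Set $\widehat g^t=\bar p+\sum_{r:\,m_r\ge1}\widehat a_r$. Each agent updates $u_i^{t+1}=u_i^t-\eta\,\widehat g_i^t$.

Products with $B^\top$ and $C^\top$ are local. The timetable, given in Appendix B, is deterministic, so all epochs have the same length $\Lambda$.

*Planned variant.* Forests depend only on $A$ and $\alpha$. If these are known at design time, forests can be drawn offline, and each agent stores its part of the relay schedule. Calibration is then unnecessary. We replace (5) by
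$$\widehat a_r:=m_r^{-2}\sum_{l=1}^{m_r^2}Y_r^l(\xi_l),\tag{6}$$
with distinct samples $\xi_l$. The forests of an epoch are redrawn offline until they fit the schedule in Appendix B.

### B. Approximation Error and Convergence Analysis

We first bound the error of one forest, then that of the gradient estimate, and finally $\mathcal E_T$.

**Theorem 1 (Forest approximation error).** *Under Assumption 1, the matrix $\Pi$ satisfies $P_R\le\mathbb E[\Pi]\le P$ entrywise, and*
$$\mathbb E\|\Pi z\|^2\le\|z\|^2\quad\text{for every fixed }z.$$
*The matrices $P_R$, $\mathbb E[\Pi]$, and $P$ have norm at most one, and any two of them differ by at most $\alpha^R$ in norm.*

These bounds are independent of $N$. In particular, the construction need not finish everywhere in the network.

**Assumption 4.** Let $\mathcal F_{k-1}$ be the information gathered before step $k$, and let $\bar g_k:=\mathbb E[g(x_k,u_k,d)\mid\mathcal F_{k-1}]$. Along the deployed decisions,
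$$\operatorname{Var}[g(x_k,u_k,d)\mid\mathcal F_{k-1}]\le M+M_V\|\bar g_k\|^2 .$$

This is the variance condition of [1]. Set $\Sigma:=\sqrt M+10\sqrt\kappa\,G$, and choose the parameters as follows:

- $m$ is the least positive integer with $\kappa m^2\ge\max\{12M_V,\ \Sigma\sqrt{N_{\rm mb}T/(L\Delta)}\}$;
- $R$ is the least power of two with $R\ge\tau\ln(\kappa m)$;
- $\omega:=\lceil\ln(3+14L_CL_h/L+14L_CD_0/\sqrt{L\Delta})\rceil$ and $\eta:=1/(2L)$.

With the logarithmic factor $\ell:=\omega+\ln(\kappa\tau m)$, define
$$\Theta:=\begin{cases}\kappa\tau\,(1+\tau/N_{\rm mb})\,\ell^4&\text{for Algorithm 1},\\ \kappa\tau\,\ell^2\big(\ell+\ln(n_xN)\big)&\text{for the planned variant}.\end{cases}$$
Let $\mathcal H_t$ be generated by the samples and forests of the epochs before $t$. Let $D_t:=\mathbb E_{(x_0,d)}\|x_{t\Lambda}-h_A(u^t,d)\|$, computed with the realized decisions held fixed.

**Theorem 2 (Gradient error and epoch length).** *Under Assumptions 1–4 and with these parameters, both variants satisfy $\Lambda\lesssim n/N_{\rm mb}+\Theta$ and*
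$$\mathbb E\big[\|\widehat g^t-\nabla\widetilde\Phi(u^t)\|^2\,\big|\,\mathcal H_t\big]\le96L_C^2e^{-2\omega}D_t^2+\frac6n\Big(\Sigma^2+M_V\|\nabla\widetilde\Phi(u^t)\|^2\Big).\tag{7}$$

Merely drawing $n$ samples takes $n/N_{\rm mb}$ steps. Thus communication costs a constant factor and an additive delay.

**Theorem 3 (Convergence of F-NAD).** *Under Assumptions 1–4, for every $T\ge1$ and $N_{\rm mb}\ge1$, both variants with these parameters satisfy*
$$\mathcal E_T\ \lesssim\ \sqrt{\frac{L\Delta\,(M+\kappa G^2)}{N_{\rm mb}T}}+\frac{L\Delta}{T}\Big(\Theta+\frac{M_V}{N_{\rm mb}}\Big).\tag{8}$$

For a fixed problem, the second term is $\mathcal O(\ln^4T/T)$. Hence $\mathcal E_T=\mathcal O(1/\sqrt T)$, which is (1) with both error terms removed. The first term depends on $A$, $N$, and $\alpha$ only through the constants of the assumptions and the gap $\Delta$. The price is memory: each agent stores the derivatives of order $\sqrt{N_{\rm mb}T}$ samples during an epoch.

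## IV. Worst-Case Study

We first check that the floor in (1) belongs to D-NAD itself and not only to its analysis. Take three scalar agents on a path, with any admissible $A$, and set
$$f_1=u_1,\quad f_2=f_3=0,\qquad\Phi_1=\sqrt{1+u_1^2},\quad\Phi_2=0,\quad\Phi_3=x_3 .$$
Then $\widetilde\Phi(u)=\sqrt{1+u_1^2}+P_{13}u_1$ with $0<P_{13}<1$, and Assumptions 1–4 hold. In D-NAD, agent 1 adds to $p_1$ a linear function of $(q_1,q_2)=0$. Agents 2 and 3 have zero derivatives with respect to their decisions. So D-NAD stays at $u=0$, and $\mathcal E_T=P_{13}^2$ for every horizon and every Neumann order.

Next, call an algorithm *admissible* if it chooses $u_k$, possibly at random, from $A$, $\alpha$, and the samples drawn before step $k$. It may draw $N_{\rm mb}$ samples per step and observe $(x,d)$ together with the values and first derivatives of $f$ and $\Phi$ at each. Its communication and computation are unrestricted.

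**Theorem 4 (Lower bound).** *There is an absolute constant $c_0$ with the following property. For every $\alpha\in(0,1)$, $N_{\rm mb}\ge1$, $T\ge\tau$, and admissible algorithm, some problem satisfying Assumptions 1–4 gives*
$$\mathcal E_T\ge\frac1{288}\Big(\frac1{\sqrt{N_{\rm mb}T}}+\frac\tau T\Big).\tag{9}$$
*In this problem $\lambda=1/2$ and $D_0=M_V=0$, while $\Delta$ and all other constants in Assumptions 1, 2, and 4 are at most $c_0$. Its dimensions may depend on $T$, $N_{\rm mb}$, and $\alpha$.*

On this class, Algorithm 1 matches (9) up to a constant once $T\ge N_{\rm mb}\Theta^2$. If $N_{\rm mb}\ge\tau$, it matches (9) for all $T\ge\tau$, up to logarithmic factors in the second term. The planned variant does so for every $N_{\rm mb}$. We make no optimality claim about the dependence on $\kappa$ or $G$.

## V. Conclusion

We showed that neighbor communication within the budget of D-NAD suffices to optimize under network distribution dynamics at the centralized rate, with no error floor. Random forests carry long-range sensitivities at one broadcast per site, and calibration lets the agents reuse them.

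Two questions remain open: whether the transient term $\tau^2/(N_{\rm mb}T)$ can be avoided without knowing the network in advance, and whether the factor $\kappa$ in the leading term of (8) is necessary.

## Appendix

### A. Proof of Theorem 1

The proof adds a time bound to Wilson's cycle-popping argument [11]. Call a cycle *visible* if all its cards are on top. Distinct visible cycles are disjoint.

*The protocol only pops visible cycles.* In a window of detector $j$, a site sees its label return exactly when it lies on a recorded cycle of length at most $2^j$. Suppose that all earlier discards were pops of visible cycles. The first pop that touches a recorded cycle must be that same cycle, by disjointness. So at the end of the window the cycle is either entirely gone or still visible. In the latter case all its sites discard together.

*A walk through the stacks.* Fix a site $a$ and the original stacks. Walk from $a$, reading the $v$-th card of a site on the $v$-th visit, until a root card is read. Let $\sigma_a$ be the number of moves and $X_a$ the final site. Every card read is fresh, so
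$$\Pr(\sigma_a=j,\ X_a=a')=(1-\alpha)\alpha^j\big[(A^\top)^j\big]_{aa'}.\tag{A.1}$$

Erase loops in the order in which they close. This partitions the cards read into cycles $O_1,\dots,O_s$ and a self-avoiding path $O_{s+1}$ from $a$ to the root card at $X_a$. At each site, the cards read form an initial segment of the stack, and their indices in this partition increase downward.

We claim that throughout the protocol each $O_i$ with $i\le s$ is intact or entirely removed, and $O_{s+1}$ is intact. While this holds, so does the following property:

$(*)$ If an arrow of $O_i$ is on top, then the top card at its target belongs to some $O_{i'}$ with $i'\le i$.

Indeed, $O_i$ is then intact and has a card at the target, and all cards above that one have smaller indices. Now consider a visible cycle that contains a card read by the walk. By $(*)$, all its cards were read, and their indices are nonincreasing around the cycle. The indices are therefore constant, and the cycle equals some $O_i$ with $i\le s$. Popping it preserves the claim, as does popping a cycle of unread cards.

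The top card at $a$ is always one that was read, because $O_{s+1}$ is intact. By $(*)$, following top cards from $a$ can reach no root other than $X_a$.

*Timing.* Suppose that $\sigma_a\le R$. Once $O_1,\dots,O_{i-1}$ are gone, the cycle $O_i$ is visible or already gone. The detector with $|O_i|\le2^j<2|O_i|$ ensures that it is gone within a further $2^{j+1}\le4|O_i|$ rounds. Since $\sum_{i\le s}|O_i|\le R$, the path $O_{s+1}$ is on top after $4R$ rounds, and it has at most $R$ arrows. Thus, in all cases,
$$\mathbf 1\{X_a=a',\ \sigma_a\le R\}\le\Pi_{aa'}\le\mathbf 1\{X_a=a'\}.$$

By (A.1), $P_R\le\mathbb E[\Pi]\le P$. Since the columns of $P$ sum to one,
$$\mathbb E\|\Pi z\|^2\le\sum_{a,a'}P_{aa'}z_{a'}^2=\|z\|^2 .$$
Finally, a nonnegative matrix with row and column sums at most $c$ has norm at most $c$. These sums equal $1$ for $P$ and $\alpha^{R+1}$ for $P-P_R$, which gives the norm bounds. ∎

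### B. Proof of Theorem 2

Call an order $r$ *active* if $m_r\ge1$. There are at most $1+2\kappa\ln m$ active orders, and each has $m_r\ge m\lambda^{r/2}/2$. Moreover,
$$\sum_rm_r\le2\kappa m,\qquad\sum_rm_r^2\le n,\qquad\alpha^R\le\frac1{\kappa m}.\tag{A.2}$$

**Epoch length of Algorithm 1.** At order $r$, building the forests and running (4) take
$$\lceil m_r/N_{\rm mb}\rceil\big(4R(1+\log_2R)+R\big)$$
steps, with one channel per task.

A stream of $v$ vectors passes through one forest on one channel in $v+R$ steps. Roots emit one entry per step, and every other site repeats what its parent sent in the previous step. A site stays silent until the first entry arrives, and the arrival time tells it its depth.

If $m_r\ge N_{\rm mb}$, process $N_{\rm mb}$ forests at a time. Otherwise give each forest $\lfloor N_{\rm mb}/m_r\rfloor$ channels. In both cases the relays take at most $4m_r^2/N_{\rm mb}+\lceil m_r/N_{\rm mb}\rceil(R+1)$ steps.

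Add the waiting and sampling times, and use (A.2), $R\lesssim\tau\ell$, and $\log_2R\lesssim\ell$. This gives
$$\Lambda\lesssim\frac n{N_{\rm mb}}+\tau\ell^2\Big(\frac{\kappa m}{N_{\rm mb}}+\kappa\ell\Big)\lesssim\frac n{N_{\rm mb}}+\Theta,$$
where the last step uses $\kappa m\tau\ell^2\le n+\kappa\tau^2\ell^4$.

**Error of Algorithm 1.** Condition on $\mathcal H_t$ throughout, and write $\|Z\|_{L^2}:=(\mathbb E\|Z\|^2)^{1/2}$. The decision is fixed during the epoch, so its samples and forests are mutually independent. After the wait, every sample satisfies
$$\mathbb E\|x-h_A(u^t,d)\|\le D:=e^{-\omega}D_t .$$
Let $\mathbb E_{\rm ss}$ average over a steady-state sample, with the forests fixed. Define
$$G_r:=(1-\lambda)\lambda^rG,\qquad L_r:=(L_f^uM_\Phi^x+L_\Phi^xM_f^u)\lambda^r+L_f^uL_\Phi^xM_f^x\,r\lambda^{r-1}.$$
Then $M_\Phi^u+\sum_rL_r=L_C$.

Apply Theorem 1 to one independent factor at a time. For fixed $x,x',d$ and every $l\ge0$, we obtain
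$$\|Y_r^l(x,d)\|_{L^2}\le G_r,\qquad\|Y_r^l(x,d)-Y_r^l(x',d)\|_{L^2}\le L_r\|x-x'\|.\tag{A.3}$$
The second bound follows by changing $B$, $q$, and the $r$ copies of $C$ in turn. Likewise, the values of $B^\top(QC^\top)^rQq$ for any two $Q\in\{P_R,\mathbb E[\Pi],P\}$ differ by at most $\epsilon_r:=(r+1)\alpha^RG_r$. By (A.2), $\sum_r\epsilon_r\le G/m$.

*Conditional mean.* Let $\mathcal P$ denote the forests of the epoch. By (A.3) and Minkowski's integral inequality, each sample $\xi$ satisfies
$$\big\|\mathbb E[Y_r^l(\xi)\mid\mathcal P]-\mathbb E_{\rm ss}Y_r^l\big\|_{L^2}\le L_rD .$$
The terms $\mathbb E_{\rm ss}Y_r^l$ with $l\ge1$ cancel in (5). Hence
$$\big\|\mathbb E[\widehat a_r\mid\mathcal P]-\mathbb E_{\rm ss}[B^\top(PC^\top)^rPq]\big\|_{L^2}\le3L_rD+\epsilon_r.\tag{A.4}$$

*Conditional variance.* The $s$-th summand in (5) is $U_s+V_s$, where
$$U_s:=\frac1{m_r}\sum_{l=1}^{m_r}Y_r^l(\xi_{s,l}),\qquad V_s:=Y_r^0(\xi_{s,0})-\frac1{m_r}\sum_{l=1}^{m_r}Y_r^l(\xi_{s,0}).$$
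Given $\mathcal P$, all the $U_s$ and $V_s$ are independent, and so are the terms within each $U_s$. Therefore $\mathbb E\operatorname{Var}[U_s\mid\mathcal P]\le G_r^2/m_r$.

For $V_s$, we condition on $\xi_{s,0}$ instead. The vectors $Y_r^l(\xi_{s,0})$, $l\ge1$, are then independent, and their common mean is within $\epsilon_r$ of $Y_r^0(\xi_{s,0})$. Thus
$$\mathbb E\operatorname{Var}[V_s\mid\mathcal P]\le\mathbb E\|V_s\|^2\le G_r^2/m_r+\epsilon_r^2 .$$
Averaging over $s$ yields
$$\big\|\widehat a_r-\mathbb E[\widehat a_r\mid\mathcal P]\big\|_{L^2}\le\sqrt2\,G_r/m_r+\epsilon_r.\tag{A.5}$$

Over the active orders,
$$\sum_r\frac{G_r}{m_r}\le\frac{2G(1-\lambda)}{m(1-\sqrt\lambda)}\le\frac{4G}m .$$
Inactive orders have $\lambda^r<m^{-2}$, so together they contribute at most $G/m^2$ to (3).

*Direct term.* We have $\|g-p\|\le G$ and $\|\bar g_k\|\le\|\nabla\widetilde\Phi(u^t)\|+L_CD$. Assumption 4 and independence give
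$$\|\bar p-\mathbb E_{\rm ss}p\|_{L^2}\le M_\Phi^uD+\frac{\sqrt M+G+\sqrt{M_V}\big(\|\nabla\widetilde\Phi(u^t)\|+L_CD\big)}{\sqrt n}.\tag{A.6}$$

Sum (A.4), (A.5), (A.6), and the inactive terms. Since $n=\kappa m^2\ge M_V$ and $4\sqrt2+4<10$,
$$\|\widehat g^t-\nabla\widetilde\Phi(u^t)\|_{L^2}\le4L_CD+\frac{\Sigma+\sqrt{M_V}\,\|\nabla\widetilde\Phi(u^t)\|}{\sqrt n}.\tag{A.7}$$
Squaring proves (7) with half its right-hand side.

**Planned variant.** First suppose that the forests are independent and are not redrawn. The summands of (6) are independent, so (6) has standard deviation at most $G_r/m_r$. Its bias is at most $L_rD+\epsilon_r$. Hence (A.7) holds again.

We stagger the relays, in the spirit of [17]. Set
$$S:=n_xN(1+2\kappa\ln m)(m^2+R),\qquad b:=\max\{N_{\rm mb},\lceil\log_2(2S)\rceil\}.$$
For order $r$, use $\lceil m_r^2/b\rceil+R$ frames of $\lceil6b/N_{\rm mb}\rceil$ steps each. A site of depth $j\le R$ in forest $l$ broadcasts its entry in frame $\lceil l/b\rceil+j$.

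The load of a given site in a given frame is a sum of independent indicators. Its mean is at most $b$, because at most $b$ relays start per frame and the forests are identically distributed. The load therefore reaches $6b$ with probability at most
$$b^{6b}/(6b)!\le(e/6)^{6b}\le2^{-b}.$$
There are at most $S$ triples of a site, an order, and a frame. So all loads fit with probability at least $1/2$.

Redrawing until they fit amounts to conditioning on this event, which is independent of $\mathcal H_t$. This at most doubles the mean squared error, and (7) follows. Order $r$ takes at most $7\big(m_r^2+(R+1)b\big)/N_{\rm mb}$ steps, and $b/N_{\rm mb}\lesssim\ell+\ln(n_xN)$. Summing over the active orders and adding the waiting and sampling times gives $\Lambda\lesssim n/N_{\rm mb}+\Theta$. ∎

### C. Proof of Theorem 3

Let $K:=\lceil T/\Lambda\rceil$ and $e^t:=\widehat g^t-\nabla\widetilde\Phi(u^t)$. Define
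$$\mathsf G:=\sum_{t<K}\mathbb E\|\nabla\widetilde\Phi(u^t)\|^2,\qquad\mathsf S:=\sum_{t<K}\mathbb E\|\widehat g^t\|^2,\qquad\mathsf E:=\sum_{t<K}\mathbb E\|e^t\|^2 .$$

Contraction and the Lipschitz property of $h_A$ give
$$D_{t+1}\le e^{-\omega}D_t+L_h\eta\|\widehat g^t\| .$$
Together with (7) and smoothness, this shows inductively that the three sums are finite. It also gives $D_{t+1}^2\le\frac12D_t^2+2L_h^2\eta^2\|\widehat g^t\|^2$, and hence
$$\sum_{t<K}\mathbb E[D_t^2]\le2D_0^2+(L_h/L)^2\,\mathsf S .$$
Insert this into (7). The choice of $\omega$ and the bound $n\ge12M_V$ yield
$$\mathsf E\le L\Delta+\tfrac12\mathsf S+\tfrac12\mathsf G+6K\Sigma^2/n.\tag{A.8}$$

By smoothness and $\eta=1/(2L)$,
$$\widetilde\Phi(u^{t+1})\le\widetilde\Phi(u^t)-\tfrac\eta2\|\nabla\widetilde\Phi(u^t)\|^2-\tfrac\eta4\|\widehat g^t\|^2+\tfrac\eta2\|e^t\|^2 .$$
Summing gives $\mathsf G+\frac12\mathsf S\le4L\Delta+\mathsf E$. With (A.8), we obtain $\mathsf G\le10L\Delta+12K\Sigma^2/n$.

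If $T\ge\Lambda$, then $K\Lambda\le2T$, and so
$$\mathcal E_T\le\frac{\Lambda\,\mathsf G}T\le\frac{10L\Delta\Lambda}T+\frac{24\Sigma^2}n.\tag{A.9}$$
If $T<\Lambda$, then $\mathcal E_T=\|\nabla\widetilde\Phi(0)\|^2\le2L\Delta$, so the final bound in (A.9) still holds.

By the choice of $m$,
$$\Sigma\sqrt{\frac{N_{\rm mb}T}{L\Delta}}\le n\lesssim\kappa+M_V+\Sigma\sqrt{\frac{N_{\rm mb}T}{L\Delta}} .$$
Substituting this and $\Lambda\lesssim n/N_{\rm mb}+\Theta$ into (A.9), and using $\kappa\le\Theta$, proves (8). ∎

### D. Proof of Theorem 4

We use one agent with $A=I$. The construction embeds in any graph by adding state coordinates that are coupled along its edges and do not affect the objective. We build one instance for each term of (9), both from the same function.

**A hidden chain.** Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Set $\psi(t):=(1-\chi(4t))^2$ and $w(t):=4e^{4-t}$.

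For an integer $K$ chosen below, let $v_1,\dots,v_K$ be standard basis vectors of $\mathbb R^{8KT}$. For $y=(y_1,\dots,y_K)$, put $t_l:=\|y_l-v_l\|^2$ and
$$F_0(y):=\sum_{l=1}^K\Big[\sqrt{1+\|y_l\|^2}-1-w(t_l)\chi(t_l)\Big],$$
$$F_l(y):=-\chi\Big(\sum_{j<l}\psi(t_j)\Big)\,w(t_l)\big(1-\chi(t_l)\big),\qquad1\le l\le K .$$
Their sum $F:=\sum_{l=0}^KF_l$ has three properties.

*(a) Regularity.* For $l\ge1$, the support of $F_l$ lies in $\{t_l\ge1/4,\ t_j\le1/8\text{ for all }j<l\}$. These closed sets are pairwise disjoint.

On the support, $\Psi:=\sum_{j<l}\psi(t_j)\le1/2$. We have $\|\nabla\Psi\|^2\lesssim\Psi$, because $(\psi')^2\lesssim\psi$ and $\psi'$ vanishes beyond $1/8$. The Hessian of $\Psi$ is block diagonal and bounded. So $F_l$ and its first two derivatives are bounded by absolute constants. The Hessian of $F_0$ is also block diagonal and bounded, and $\|\nabla F_0\|\lesssim\sqrt K$.

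*(b) Gap.* We have $F(0)\le0$ and $F\ge-w(0)K$.

*(c) If $t_K>1/16$, then $\|\nabla F\|\ge1/4$.* Let $l$ be the first index with $t_l>1/16$. Then $\sum_{j<l}\psi(t_j)=0$, and every $F_j$ with $j>l$ is nondecreasing in $t_l$. Hence
$$\nabla_{y_l}F=(\beta+\rho)(y_l-v_l)+\rho v_l,\qquad\beta\ge2w(t_l),\quad\rho:=(1+\|y_l\|^2)^{-1/2}.$$
If $t_l\le4$, its norm is at least $8\cdot\frac14-1=1$. Otherwise its norm is at least $\rho(\sqrt{t_l}-1)\ge(\sqrt{t_l}-1)/(\sqrt{t_l}+2)\ge1/4$.

**Two instances.** Put $\delta:=K^{-1/2}$, $y:=u/\delta$, and $z:=x/\delta$. With gates $\varsigma_l$ specified below, define
$$\Phi(u,x):=\delta^2\Big[F_0(y)+\sum_{l=1}^K\varsigma_l(z)F_l(y)\Big].$$
Each instance comes with a counter $Z_k$, which will bound the number of vectors $v_l$ revealed before step $k$.

*Noisy instance.* Let $K:=\lceil2\sqrt{N_{\rm mb}T}\rceil$. The state is scalar, with $f=d$ and $x_0=d$. Here $d=\delta K$ with probability $1/K$, and $d=0$ otherwise. Set $\varsigma_l(z):=z(1-\chi(z))$, which has mean one at $z=d/\delta$.

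Let $Z_k$ count the steps before $k$ at which some sample has $d\ne0$. We may assume that all $N_{\rm mb}$ samples are drawn at each step. Then $\mathbb E[Z_T]\le N_{\rm mb}T/K\le K/4$, so $\Pr(Z_T\ge K)\le1/4$.

*Slow instance.* Let $s:=\lceil\tau/4\rceil$ and $K:=\lceil T/s\rceil+1$. There is no noise. The state lies in $\mathbb R^K$ and starts at zero, and the $l$-th coordinate of $f$ is $\delta\chi(t_l)$. Set $\varsigma_1:=1$ and $\varsigma_l(z):=1-\chi(z_{l-1})$ for $l\ge2$. For $l\ge2$, on the support of $F_l$ the steady state has $z_{l-1}=1$, so $\varsigma_l=1$ there.

Let $Z_k:=\lceil k/s\rceil$, so that $Z_T<K$.

In both instances $\widetilde\Phi(u)=\delta^2F(u/\delta)$ and $D_0=0$. The map $f$ does not depend on $x$, so we may take $\lambda=1/2$. The gates have bounded first and second derivatives. By (a) and (b), the gap and all constants in Assumptions 1 and 2 are bounded by an absolute constant, and Assumption 3 holds. The gradient variance is zero in the slow instance. In the noisy instance $B=0$, and the variance is $\lesssim\delta^2K=1$.

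**What the algorithm learns.** Call step $k$ *regular* if, at the decision $u_k$, we have $t_l>1/2$ for all $l>Z_k$. Near such a decision, $f$ and $F_0,\dots,F_{Z_k}$ involve only $v_1,\dots,v_{Z_k}$. The function $F_{Z_k+1}$ involves one further vector, and all later $F_l$ vanish. (Terms with index above $K$ are absent.)

Suppose that steps $0,\dots,k$ are regular and $Z_{k+1}=Z_k<K$. Then $\varsigma_{Z_k+1}$ vanishes near every state sampled at step $k$:

- In the noisy instance, all these states are zero.
- In the slow instance, put $l=Z_k$, so that $(l-1)s<k<ls$. Coordinate $l$ received zero input through step $(l-1)s$, and $z_l$ grows by at most $1-\alpha$ per step. Hence $z_l\le(1-\alpha)(s-1)<1/4$.

Therefore, while all steps are regular, the observations at step $k$ are unchanged if we delete from $f$ and $\Phi$ every term involving a $v_l$ with $l>Z_{k+1}$.

Draw the $v_l$ independently and uniformly, and consider an auxiliary run in which those terms are always deleted. Given the sampled values of $d$ and the algorithm's random seed, its decision $u_k$ depends only on the $v_l$ with $l\le Z_k$.

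A point lies within squared distance $1/2$ of at most two standard basis vectors. A union bound over $k$ and $l$ thus shows that the auxiliary run has an irregular step before $T$ with probability at most $TK\cdot2/(8KT)=1/4$. Otherwise, the auxiliary and true runs coincide by induction on $k$.

So with probability at least $1/2$, all steps are regular and $Z_T<K$. On this event, (c) gives $\|\nabla\widetilde\Phi(u_k)\|^2\ge1/(16K)$ for every $k<T$. Averaging over the $v_l$, some fixed choice has $\mathcal E_T\ge1/(32K)$.

The noisy instance has $K\le3\sqrt{N_{\rm mb}T}$. Since $T\ge\tau$, the slow instance has $K\le6T/\tau$. Taking the harder of the two, and using $\max\{a/3,b/6\}\ge(a+b)/9$, proves (9). ∎
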